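\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\fa}{\mathfrak A}
\newcommand{\fb}{\mathfrak B}
\newcommand{\fd}{\mathfrak D}
\newcommand{\fe}{\mathfrak E}
\newcommand{\fk}{\mathfrak K}
\newcommand{\fm}{\mathfrak M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\aut}{Aut}
\DeclareMathOperator{\pol}{Pol}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\id}{id}

\begin{document}
\title{Parameter-free loop lemmas\\ for connected smooth digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
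Barto, Bodor, Kozik, Mottet and Pinsker proved that a finite smooth linked digraph without loops, expanded by the orbits of any group of its automorphisms, primitively positively interprets every finite structure without parameters. We strengthen this theorem in two ways. First, it suffices that the digraph be weakly connected and of algebraic length~1 instead of linked. Second, the digraph may be countably infinite, provided that it has finite chromatic number and the group has less than doubly exponential orbit growth and an oligomorphic extremely amenable subgroup. This includes the automorphism groups of all first-order reducts of homogeneous Ramsey structures in a finite relational signature. For the same groups, and any smooth digraph whose quotient by the orbits is loopless and of algebraic length~1, the orbits and a single parameter suffice.
\end{abstract}

\section{Introduction}

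\subsection{The story}

A loop lemma says that a sufficiently connected digraph either has a loop or can express EVERYTHING, that is, every finite structure. The first result of this kind underlies the dichotomy of Hell and Ne\v set\v ril for graph colouring~\cite{HN}. Barto, Kozik and Niven~\cite{BKN} extended it to finite smooth digraphs of algebraic length~1: a loopless one pp-interprets EVERYTHING once its vertices are available as parameters.

Parameters are harmless for the complexity of a core, but they discard all polymorphisms that are not idempotent. An interpretation \emph{without} parameters says more, namely that the polymorphisms satisfy no nontrivial identities at all. The converse holds for finite structures, and Karl and Pinsker~\cite{KP} recently proved it for first-order reducts of homogeneous Ramsey structures in a finite relational signature.

Barto, Bodor, Kozik, Mottet and Pinsker~\cite{BBKMP} found a loop lemma in which the orbits of a group $\cG\le\aut(\fa)$ replace the parameters. Their Theorem~1 states that a finite smooth loopless digraph $\fa$, expanded by these orbits, pp-interprets EVERYTHING if it is \emph{linked}. This is more than being weakly connected and of algebraic length~1, as the directed triangle with one reverse edge added shows. The gap has a definite source. Their main technical result~\cite[Theorem~7]{BBKMP} does not apply once the relevant power of the edge relation is full, and that case is treated with parameters.

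For infinite digraphs, the known conclusions are weaker. Here the obstacle is a \emph{pseudoloop}, that is, a loop of $\fa/\cG$. Extending work of Barto and Pinsker~\cite{BP}, Theorem~3 of~\cite{BBKMP} gives an interpretation with orbits and parameters when $\fa/\cG$ is symmetric, loopless and not bipartite. Brunar, Kozik, Nagy and Pinsker~\cite{BKNP} treat smooth digraphs of algebraic length~1 without pseudoloops, for any oligomorphic $\cG$. They obtain a pp-construction, after adding all unions of two orbits of vertices. We know of no earlier loop lemma for infinite digraphs that yields an interpretation without parameters.

\subsection{Our contributions}

Unless we say ``1-orbits'', an expansion by orbits includes the orbits of tuples of all lengths, as in~\cite[Theorem~1]{BBKMP}.

\subsubsection{Linked digraphs, revisited}
Our first result closes the gap described above.

\begin{theorem}\label{thm:finite}
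Let $\fa$ be a finite, smooth, weakly connected digraph of algebraic length~1 with no loop. For every $\cG\le\aut(\fa)$, the expansion of $\fa$ by the orbits of $\cG$ pp-interprets EVERYTHING without parameters.
\end{theorem}

None of smoothness, connectivity and algebraic length~1 can be omitted (Section~\ref{sec:oneparam}). The theorem also shortens the identity found in~\cite{BBKMP} for finite cores, see Corollary~\ref{cor:identity}.

\subsubsection{Infinite digraphs, revisited}
Call a permutation group on a countable set \emph{tame} if it has less than doubly exponential orbit growth and contains an oligomorphic extremely amenable subgroup. Every group on a finite set is tame. So is the automorphism group of every first-order reduct of a homogeneous Ramsey structure in a finite relational signature. Our main result therefore contains Theorem~\ref{thm:finite}.

\begin{theorem}\label{thm:infinite}
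Let $\fa$ be a countable, smooth, weakly connected digraph of algebraic length~1, and let $\cG\le\aut(\fa)$ be tame. If $\fa$ has finite chromatic number, in particular if it has no pseudoloop, then its expansion by the orbits of $\cG$ pp-interprets EVERYTHING without parameters.
\end{theorem}

The digraph need not contain a directed cycle. The theorem fails without the bound on the orbit growth (Section~\ref{sec:consequences}). That bound is not needed, however, in the following situation.

\begin{theorem}\label{thm:ramsey}
Let $\fa$ be a countable, smooth, weakly connected digraph of algebraic length~1, and let $\cG\le\aut(\fa)$ be oligomorphic and extremely amenable. If $\fa$ has no pseudoloop, then its expansion by the 1-orbits of $\cG$ pp-interprets EVERYTHING without parameters.
\end{theorem}

\subsubsection{Pseudo-assumptions, revisited}
If the hypotheses concern only the quotient, then parameters cannot be avoided~\cite{BBKMP}. We show that one is enough.

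\begin{theorem}\label{thm:oneparam}
Let $\fa$ be a countable smooth digraph and let $\cG\le\aut(\fa)$ be tame. If $\fa/\cG$ is loopless and of algebraic length~1, then for some $a\in A$ the expansion of $\fa$ by the orbits of $\cG$ and by $\{a\}$ pp-interprets EVERYTHING.
\end{theorem}

The extension to non-symmetric quotients is the first open problem of~\cite{BBKMP}. Theorem~\ref{thm:oneparam} solves it for tame groups, with orbits of tuples allowed. Tameness is a real restriction, even for finitely bounded homogeneous structures~\cite{NoRamsey}. Thus our theorems do not subsume those of~\cite{BP,BBKMP,BKNP} on arbitrary oligomorphic groups.

\subsubsection{The method and its sources}
We show that exactly one argument of a polymorphism matters up to homotopy. This argument can be recognized after the others have been fixed to arbitrary constants, which is what allows the passage to infinite digraphs.

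The use of a fixed point theorem follows the proof of the Hell--Ne\v set\v ril theorem by Meyer and Opr\v sal~\cite{MO}. Section~\ref{sec:retract} is a variant of the analysis of finite posets by Larose and Z\'adori~\cite{LZ} on which that proof rests. Our subset construction is a version of the right adjoint of the arc digraph, used for promise colouring in~\cite{KOWZ}. Correcting the algebraic length by an automorphism is an idea from~\cite{BBKMP}. Playing off many choices of a coordinate against orbit growth is an idea of Barto, Kompatscher, Ol\v s\'ak, Van Pham and Pinsker~\cite{BKOPP}.

\section{Preliminaries}

\subsection{Relations and polymorphisms}

We use the standard notions of pp-definition, pp-interpretation and polymorphism clone $\pol(\fa)$, see~\cite{BBKMP}. A finite structure is a \emph{core} if its endomorphisms are automorphisms. The \emph{diagonal} of an operation $f$ is $f\Delta\colon x\mapsto f(x,\dots,x)$. Its \emph{minors} are the operations $f^\pi(x_1,\dots,x_k)=f(x_{\pi(1)},\dots,x_{\pi(n)})$.

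A \emph{projective homomorphism} of a clone is a map to the clone of projections on $\{0,1\}$ that preserves arities, projections and composition. We identify a projection with the coordinate it returns. Sets of functions carry the topology of pointwise convergence.

\begin{theorem}[\cite{TopBirk}]\label{thm:birkhoff}
A finite or countable $\omega$-categorical structure pp-interprets EVERYTHING if and only if its polymorphism clone has a continuous projective homomorphism.
\end{theorem}

\subsection{Connectivity notions for digraphs}

A digraph $\fa=(A;\to)$ is \emph{smooth} if each vertex has an in-neighbour and an out-neighbour. We write $X^{\to}$ for the set of out-neighbours of vertices in $X$. A walk may use edges in either direction. Its \emph{pattern} is the sequence of these directions, and its \emph{algebraic length} counts forward steps as $1$ and backward steps as $-1$. A \emph{forward walk} has no backward steps. A digraph has \emph{algebraic length~1} if some closed walk does.

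Write $x\equiv y$ if a walk of algebraic length $0$ leads from $x$ to $y$. We call the classes of this equivalence \emph{levels}. Homomorphisms map levels into levels. A weakly connected digraph of algebraic length~1 has only one level.

\begin{lemma}\label{lem:levels}
Let $\fa$ be a smooth digraph.
\begin{enumerate}
\item[(a)] If $X$ is a level, then $X^n$ lies in one level of $\fa^n$.
\item[(b)] The map $X\mapsto X^{\to}$ is a permutation of the levels.
\item[(c)] If $\aut(\fa)$ has finitely many orbits of pairs, then the cycles of this permutation are finite, and one pattern of algebraic length $0$ joins all pairs $x\equiv y$. In particular, $\equiv$ is then pp-definable.
\end{enumerate}
\end{lemma}

\begin{proof}
Every vertex lies on a two-way infinite forward walk. Moving along it, we can join the vertex to itself with any pattern of algebraic length $0$. This gives (a), by changing one coordinate at a time.

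If $x\to x'$ and $y\to y'$, then $x\equiv y$ is equivalent to $x'\equiv y'$. Together with smoothness, this gives (b).

The permutation commutes with automorphisms. So if the vertices of a walk $a_0\to a_1\to\cdots$ lie in distinct levels, the pairs $(a_0,a_t)$ lie in distinct orbits. Hence the cycles in (c) are finite. For the pattern, choose one for each orbit contained in $\equiv$, and concatenate them.
\end{proof}

Let $\fk$ be a finite digraph. The \emph{exponential digraph} has the maps $K\to K$ as vertices, with $\varphi\to\psi$ if $x\to y$ implies $\varphi(x)\to\psi(y)$. We denote by $\fe(\fk)$ its largest smooth induced subdigraph. Any homomorphism from a smooth digraph to the exponential digraph takes its values in $\fe(\fk)$.

\subsection{Groups, orbits, finite factors}

A permutation group is \emph{oligomorphic} if, for each $n$, it has finitely many \emph{$n$-orbits}, that is, orbits of $n$-tuples. Its orbit growth is \emph{doubly exponential} if for some $\varepsilon>0$ it has at least $2^{2^{\varepsilon n}}$ $n$-orbits for all large $n$, and \emph{less than doubly exponential} otherwise. A unary map preserving all orbits of $\cG$ agrees with a member of $\cG$ on each finite set. The quotient of $\fa$ by the 1-orbits is denoted by $\fa/\cG$.

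A topological group is \emph{extremely amenable} if each of its continuous actions on a nonempty compact Hausdorff space has a fixed point. Automorphism groups of homogeneous Ramsey structures have this property~\cite{KPT}, and it passes to open subgroups~\cite{BPT}. A homogeneous structure in a finite relational signature has $2^{n^{O(1)}}$ $n$-orbits, which justifies the examples of tame groups given above. The stabilizer $\cG_a$ of a point has at most as many $n$-orbits as $\cG$ has $(n+1)$-orbits. It follows that point stabilizers of tame groups are tame.

Following~\cite{GP}, a finite structure $\fk$ is a \emph{minimal finite factor} of $\fa$ if $\fa$ and $\fk$ map homomorphically to the same finite structures. We always take $\fk$ to be a core, which makes it unique up to isomorphism. Any homomorphism $\fa\to\fk$ then maps the domain onto the domain and each relation onto the corresponding relation, since $\fk$ maps to the image.

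\begin{lemma}\label{lem:factor}
If $\cH\le\aut(\fa)$ is oligomorphic and extremely amenable, then the core of $\fa/\cH$ is a minimal finite factor of $\fa$.
\end{lemma}

\begin{proof}
For finite $\fm$, the group $\cH$ acts continuously on the compact space $\Hom(\fa,\fm)$. A fixed point is a homomorphism that factors through $\fa/\cH$.
\end{proof}

\subsection{Posets}

Our posets are finite, and maps between them are monotone. Two maps are \emph{homotopic}, written $\varphi\simeq\psi$, if they are joined by a sequence of maps in which neighbours are comparable in the pointwise order. By $H_k(Q)$ we mean the rational homology of the complex of chains of $Q$. A connected poset is \emph{acyclic} if $H_k(Q)=0$ for all $k\ge1$.

We need three classical facts. Homotopic maps induce the same map in homology, and the complex of a product is homeomorphic, via the projections, to the product of the complexes~\cite{Bj}. Every self-map of an acyclic poset has a fixed point~\cite{BB}.

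\section{Loops and pseudoloops in finite digraphs}

We first state the result from which all our theorems follow, and derive its finite consequences. It is proved in Section~\ref{sec:proof}.

\subsection{Selectors and the main finite theorem}

For an $n$-ary function $f$ and a tuple $\bar a$, put
\[
f[i,\bar a](x)=f(a_1,\dots,a_{i-1},x,a_{i+1},\dots,a_n).
\]
We call this map an \emph{$i$-slice} of $f$. It is a slice \emph{over $X$} if $\bar a\in X^n$.

\begin{definition}
Let $\cC$ be a clone on $A$ that preserves a nonempty set $X$. A set $\cS\subseteq A^A$ is a \emph{selector} for $(\cC,X)$ if each $f\in\cC$, say of arity $n$, has a coordinate $\xi(f)$ such that for all $i$ and all $\bar a\in X^n$,
\[
f[i,\bar a]\in\cS\iff i=\xi(f).
\]
\end{definition}

\begin{lemma}\label{lem:selector}
The map $\xi$ of a selector has the following properties.
\begin{enumerate}
\item[(a)] $\xi(f^\pi)=\pi(\xi(f))$.
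\item[(b)] Let $i=\xi(f)$ and $e=f\Delta$. The variable selected in $f(h_1(\bar x_1),\dots,h_n(\bar x_n))$, where the $\bar x_l$ are disjoint, is the one at position $\xi(eh_i)$ in $\bar x_i$.
\item[(c)] If $\xi(ef)=\xi(f)$ for all $f\in\cC$ and all unary $e\in\cC$, then $\xi$ is a projective homomorphism.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is clear for permuting variables and adding dummy variables. If two variables are identified, then the slices at any other variable are slices of $f$ at that variable. Such a variable is therefore selected in the minor exactly if it is selected in $f$. If none of them is, then the merged variable must be selected. All minors arise from these three steps.

(b) Let $f'=f(y_1,\dots,h_i(\bar x_i),\dots,y_n)$. Its slices over $X$ at $y_l$, for $l\ne i$, are $l$-slices of $f$ over $X$. So the variable selected in $f'$ is at some position $j$ in $\bar x_i$. The slices of the full composition at this variable are slices of $f'$ over $X$, so it is selected there too. Now $j$ depends only on $f$ and $h_i$. Taking every $h_l$ equal to $h_i$ and identifying the tuples $\bar x_l$, we get $j=\xi(eh_i)$ from (a).

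(c) follows from (a) and (b).
\end{proof}

\begin{theorem}\label{thm:main}
Let $\fk$ be a finite smooth digraph and $Y$ a level of $\fk$. Suppose that some $\gamma\in\aut(\fk)$ satisfies
\begin{equation}\label{eq:gamma}
\gamma(Y)=Y^{\to}\quad\text{and}\quad x\not\to\gamma(x)\text{ for all }x\in K.
\end{equation}
Let $\cK\subseteq\pol(\fk)$ be a clone that preserves $Y$ and whose unary members are bijective. Then $(\cK,Y)$ has a selector which is a union of levels of $\fe(\fk)$ and whose map $\xi$ is a projective homomorphism.
\end{theorem}

\subsection{Loops without parameters}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Apply Theorem~\ref{thm:main} to $\fa$ with $Y=A$, $\gamma=\id$ and the polymorphism clone of the expansion, whose unary members lie in $\cG$. Then use Theorem~\ref{thm:birkhoff}.
\end{proof}

The identity in~\cite[Theorem~9]{BBKMP} has six arguments plus one for each automorphism. Four plus one for each generator suffice.

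\begin{corollary}\label{cor:identity}
Let $\fb$ be a finite core, and let $\alpha_1,\dots,\alpha_d$ generate $\aut(\fb)$. Then $\fb$ fails to pp-interpret EVERYTHING if and only if it has a polymorphism $h$ satisfying
\[
h(\alpha_1x,\dots,\alpha_dx,x,y,y,z)\approx h(y,\dots,y,y,x,z,x).
\]
\end{corollary}

\begin{proof}
Projections cannot satisfy the identity, which gives one direction. For the other, let $M$ be the set of ternary polymorphisms, with projections $x,y,z$. For each polymorphism $h$ of arity $d+4$, draw an edge from the left side of the identity to the right side. We need a loop.

By composition, $\pol(\fb)$ acts on $M$ as a clone of polymorphisms of this digraph, with bijective unary members. We have $x\to y\to z\to x$ and $y\to x$. Hence
\[
f(z,x,y)\to f(x,y,z)\to f(y,z,x)
\]
for all $f\in M$, so the digraph is smooth. Also $x\equiv y\equiv z$, so $f\equiv f(x,x,x)=\beta x$ for some $\beta\in\aut(\fb)$. Finally, $\alpha_jx\to y\leftarrow x$ gives $\beta\alpha_jx\equiv\beta x$ for all $\beta$ and $j$. Thus $M$ is a single level. If there were no loop, Theorem~\ref{thm:main} with $\gamma=\id$ would give a projective homomorphism of $\pol(\fb)$.
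\end{proof}

\subsection{Pseudoloops with one parameter}\label{sec:oneparam}

\begin{corollary}\label{cor:oneparam}
Let $\fa$ be a finite smooth digraph, and let $g\in\aut(\fa)$ satisfy $x\not\to g(x)$ for all $x$. Suppose that a walk of algebraic length~1 leads from $a$ to $g(a)$. Then for every $\cH\le\aut(\fa)$, the expansion of $\fa$ by the orbits of $\cH$ and by $\{a\}$ pp-interprets EVERYTHING.
\end{corollary}

\begin{proof}
The level $Y$ of $a$ is pp-definable in the expansion by Lemma~\ref{lem:levels}, and $g(Y)=Y^{\to}$. Apply Theorem~\ref{thm:main} with $\gamma=g$.
\end{proof}

A closed walk in $\fa/\cG$ lifts, edge by edge, to a walk from some $a$ to $g(a)$ with $g\in\cG$. So the corollary applies whenever $\fa/\cG$ is loopless and of algebraic length~1. For trivial $\cH$ we recover~\cite[Theorem~2]{BBKMP}.

Three examples delimit Theorem~\ref{thm:finite}. The transitive tournament on three vertices is preserved by $\min$, so smoothness is needed. A directed cycle is preserved by $x-y+z$, so algebraic length~1 is needed. In both cases take $\cG$ trivial.

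The third example is from~\cite{BBKMP}. Take two disjoint triangles on $\mathbb Z_2\times\{0,1,2\}$ and $\cG=\{\id,g\}$, where $g$ changes the first component. Let the first component of $t(x_1,x_2,x_3,y,z)$ be the sum of those of the $x_i$. Let the second be that of $y$ if $y$ and $z$ lie in the same triangle, and that of $z$ otherwise. Then $t$ preserves edges and orbits, and it satisfies the nontrivial identity
\[
t(x_1,x_2,x_3,y,z)\approx t(x_2,x_3,x_1,z,g(y)).
\]
So connectivity is needed in Theorem~\ref{thm:finite}, and the parameter is needed in Theorem~\ref{thm:oneparam}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\fk$, $Y$, $\gamma$ and $\cK$ as in the theorem. Write $\fe=\fe(\fk)$, and let $\Gamma$ be the group of unary members of $\cK$. The proof has three steps. We let $\cK$ act, up to homotopy, on a connected poset that is not acyclic. We then pass to a smallest retract that is not acyclic. Finally we show that this retract singles out one coordinate of each operation.

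\subsection{Constructing a poset}

Let $q$ be a positive common multiple of the lengths of all directed cycles in $\fk$ and in $\fe$. We use three constructions on a finite digraph $\fd$.
\begin{itemize}
\item The digraph $W\fd$ has vertex set $D^{\mathbb Z_q}$, with $u\to v$ if $u_t\to v_{t+1}$ for all $t$. Its looped vertices are the closed forward walks of length $q$ in $\fd$, which we call \emph{rounds}.
\item The digraph $P\fd$ has the nonempty subsets of $D$ as vertices. We put $S\to T$ if some $s\in S$, called a \emph{witness}, satisfies $s\to t$ for all $t\in T$.
\item The poset $\Lambda\fd$ consists of the looped vertices of $P\fd$, ordered by inclusion.
\end{itemize}
A homomorphism $F\colon\prod_i\fd_i\to\fd$ induces a homomorphism $WF$ by acting pointwise. It also induces the homomorphism
\[
PF(S_1,\dots,S_n)=F(S_1\times\dots\times S_n)
\]
from $\prod_iP\fd_i$ to $P\fd$, as $F$ sends witnesses to a witness. This restricts to a monotone map $\Lambda F$. These assignments respect composition with unary homomorphisms. Moreover, fixing an argument of $F$ to a looped vertex $d$ corresponds to fixing that argument of $PF$ to $\{d\}$.

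For an integer $m$, chosen in the next lemma, let
\[
L\fd=\Lambda P^mW\fd,\qquad \hat F=\Lambda P^mWF.
\]
A round $w$ yields the iterated singleton $\hat w\in L\fd$.

\begin{lemma}\label{lem:connected}
For large enough $m$, the following holds for $\fd\in\{\fk,\fe\}$. Each level of $\fd$ contains the initial vertex $w_0$ of some round $w$. If $w,w'$ are rounds with $w_0\equiv w'_0$, then $\hat w$ and $\hat w'$ lie in the same component of $L\fd$.
\end{lemma}

\begin{proof}
On the looped vertices of a digraph, let \emph{$\ell$-closeness}, for $\ell\ge1$, be the equivalence generated by the pairs joined by a forward walk of length $\ell$. It grows with $\ell$. By \emph{close} we mean $\ell$-close for some $\ell$.

Consider the digraph on $D\times\mathbb Z_q$ with edges $(x,t)\to(y,t+1)$ for $x\to y$. A round $w$ traces the cycle of the vertices $(w_t,t)$. Say that $w$ is \emph{before} a vertex if a forward walk leads from this cycle to the vertex, and define \emph{after} dually. Since $\fd$ is finite and smooth, the choice of $q$ gives each vertex a round before it and a round after it. If $w$ is after $(x,0)$, then a forward walk of length divisible by $q$ leads from $x$ to $w_0$. Going backwards around $w$ shows that $x\equiv w_0$. This proves the first claim.

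Let $w$ be before and $w'$ after the same vertex. Then there is a forward walk of some length $jq$ from $w_0$ to $w'_0$. Hence for each $t$ there is one of length $(j+1)q$ from $w_t$ to $w'_t$. Placing its $s$-th vertex at position $t+s$, we assemble these walks into a forward walk from $w$ to $w'$ in $W\fd$.

So all rounds before or after a given vertex lie in one closeness class. A round before a vertex is also before its out-neighbours, so this class is constant on weak components. Therefore $w_0\equiv w'_0$ implies that $w$ and $w'$ are $\ell$-close, and by finiteness one $\ell$ works for all such pairs.

Next, if $u,v$ are $(k+1)$-close in a digraph and $k\ge1$, then $\{u\},\{v\}$ are $k$-close after applying $P$. Indeed, a walk $u\to a_1\to\dots\to a_{k+1}=v$ gives
\[
\{u\}\to\{u,a_1\}\to\{a_2\}\to\dots\to\{a_{k+1}\},
\]
and $\{u,a_1\}$ is looped with witness $u$. Finally, if $u\to v$ are looped, then $\{u\}\subseteq\{u,v\}\supseteq\{v\}$ is a path in the poset obtained by applying $\Lambda$. So any $m\ge\ell-1$ works.
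\end{proof}

Fix such an $m$. Identification of variables is respected only up to homotopy.

\begin{lemma}\label{lem:diagonal}
If $F\in\pol(\fk)$ and $e=F\Delta$, then $\hat e\simeq\hat F\Delta$.
\end{lemma}

\begin{proof}
For endomorphisms $\varphi,\psi$ of a digraph, $\varphi\to\psi$ refers to the exponential digraph. Let $\sim$ be the equivalence on endomorphisms generated by this relation. If $\varphi\to\psi$, then $P\varphi\to P\psi$, since a witness $s$ for $S\to T$ gives the witness $\varphi(s)$ for $\varphi(S)\to\psi(T)$. Similarly, for any polymorphism $\Phi$ we have $P(\Phi\Delta)\to(P\Phi)\Delta$, with witness $\Phi(s,\dots,s)$. By induction,
\[
P^mWe\sim(P^mWF)\Delta.
\]
If $\varphi\to\psi$, then $\Lambda\varphi\simeq\Lambda\psi$. Indeed, both lie below $S\mapsto\varphi(S)\cup\psi(S)$, whose values are looped, again with witness $\varphi(s)$. Since also $\Lambda(\Phi\Delta)\le(\Lambda\Phi)\Delta$, the lemma follows.
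\end{proof}

Fix a round $w$ of $\fk$ with $w_0\in Y$, and let $L$ be the component of $\hat w$ in $L\fk$. For $F\in\cK$, the round $F(w,\dots,w)$ starts in $Y$. By Lemma~\ref{lem:connected} and the connectivity of $L^n$, the map $\hat F$ sends $L^n$ to $L$. From now on we restrict $\hat F$ to $L$; homotopies restrict as well. All $i$-slices of $\hat F$ are homotopic, and we write $\hat F_i$ for the one at $(\hat w,\dots,\hat w)$.

\begin{lemma}\label{lem:slices}
Let $F,F'\in\cK$. The $i$-slices of $F$ over $Y$ lie in a single level of $\fe$. If the $j$-slices of $F'$ over $Y$ lie in the same level, then $\hat F_i\simeq\hat F'_j$.
\end{lemma}

\begin{proof}
The map $\bar a\mapsto F[i,\bar a]$ is a homomorphism $\fk^n\to\fe$, so Lemma~\ref{lem:levels}(a) gives the first claim.

The maps $\varphi_t=F[i,(w_t,\dots,w_t)]$ form a round $\varphi$ of $\fe$. Evaluation is a homomorphism $V\colon\fe\times\fk\to\fk$. We have $\hat F_i=\hat V(\hat\varphi,\cdot)$ on $L$, because both arise by applying $\Lambda P^m$ to the endomorphism $u\mapsto(\varphi_t(u_t))_t$ of $W\fk$. Define $\varphi'$ from $F'$ and $j$ in the same way. By Lemma~\ref{lem:connected}, a path joins $\hat\varphi$ to $\hat\varphi'$ in $L\fe$, and $\hat V$ turns it into a homotopy.
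\end{proof}

\begin{lemma}[First step]\label{lem:notacyclic}
The poset $L$ is not acyclic.
\end{lemma}

\begin{proof}
Define an automorphism $\tau$ of $W\fk$ by $(\tau u)_t=\gamma(u_{t-1})$. An edge $u\to\tau u$ would give $u_t\to\gamma(u_t)$, so there is none. This property survives $P$, because a witness $s$ for $S\to\tau(S)$ satisfies $s\to\tau s$. The elements of $L\fk$ are looped vertices of $P^{m+1}W\fk$, so $\Lambda P^m\tau$ fixes none of them.

The round $\tau w$ has $(\tau w)_1=\gamma(w_0)\in Y^{\to}$, and so $(\tau w)_0\in Y$. Thus $\Lambda P^m\tau$ maps $L$ to itself, by Lemma~\ref{lem:connected}. An acyclic poset has no self-map without a fixed point.
\end{proof}

\subsection{Constructing a rigid retract}\label{sec:retract}

Let $R\subseteq L$ be a smallest retract of $L$ that is not acyclic, and let $\rho\colon L\to R$ be a retraction. Then $R$ is connected, has at least two elements, and all its proper retracts are acyclic.

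\begin{lemma}[Second step]\label{lem:rigid}
The poset $R$ has the following properties.
\begin{enumerate}
\item[(a)] A map $R\to R$ homotopic to a bijection is equal to it.
\item[(b)] If the diagonal of $\Phi\colon R^n\to R$ is bijective, then so is some slice of $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotone bijections of $R$ are automorphisms, so it suffices to treat a map $\varphi$ comparable to $\id$, say $\varphi\ge\id$. Some power $\varphi^N$ with $N\ge1$ is a retraction, and $\id\le\varphi\le\varphi^N$. This retraction induces the identity in homology, so its image is not acyclic. Hence $\varphi^N=\id$, and $\varphi=\id$.

(b) We may assume $\Phi\Delta=\id$. Let $k\ge1$ be least with $H_k(R)\ne0$. By the K\"unneth formula, the projections induce an isomorphism $H_k(R^n)\cong H_k(R)^n$. On $H_k$, the diagonal embedding of $R$ therefore acts as the sum of the $n$ embeddings along the axes through a base point. So the identity of $H_k(R)$ is the sum of the maps induced by $n$ slices of $\Phi$.

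A slice that is not bijective has a power which retracts onto a proper, hence acyclic, retract. It thus induces a nilpotent map, which has trace $0$. As the identity has nonzero trace, some slice is bijective.
\end{proof}

By (a), bijectivity of self-maps of $R$ is invariant under homotopy. Moreover, suppose that a map from a product of connected posets to $R$ has $R$ as its $i$-th factor and has a bijective $i$-slice. Then all its $i$-slices coincide, so the map depends on its $i$-th argument only. We use both remarks freely.

\subsection{Selecting a coordinate}

Call $\theta\colon L\to L$ \emph{essential} if $\rho\hat g\theta s$ is bijective for some $g\in\Gamma$ and some $s\colon R\to L$. This property is invariant under homotopy, and under composing from the left with $\hat g$ for $g\in\Gamma$.

\begin{lemma}[Third step]\label{lem:unique}
For each $F\in\cK$, there is exactly one $i$ such that $\hat F_i$ is essential.
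\end{lemma}

\begin{proof}
After composing with a member of $\Gamma$, we may assume $F\Delta=\id$. Then $\hat F\Delta\simeq\id$ by Lemma~\ref{lem:diagonal}. So the restriction of $\rho\hat F$ to $R^n$ has a bijective diagonal, and Lemma~\ref{lem:rigid}(b) gives an essential slice.

Suppose that two coordinates, say $1$ and $2$, have essential slices. For $j\in\{1,2\}$ choose $g_j\in\Gamma$ and $s_j\colon R\to L$ such that $\theta_j\hat F_js_j$ is bijective, where $\theta_j=\rho\hat g_j$. While its $j$-th argument lies in $s_j(R)$, the map $\theta_j\hat F$ does not depend on the other arguments. Hence $\theta_j\hat F_l$ is homotopic to a constant for $l\ne j$. Consequently, for all $t\colon R\to L$,
\begin{equation}\label{eq:null}
\theta_j\hat F_l\,t\text{ is not bijective if }l\ne j.
\end{equation}

Let $t_1,\dots,t_n\colon R\to L$, and consider the map
\[
(x_1,\dots,x_n)\mapsto\theta_j\hat F(t_1x_1,\dots,t_nx_n).
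\]
Its $l$-slices are homotopic to $\theta_j\hat F_lt_l$. By Lemma~\ref{lem:rigid} and~\eqref{eq:null}, its diagonal is bijective exactly if $\theta_j\hat F_jt_j$ is. This condition involves only $t_j$, so we may test it with all $t_l$ equal to $t_j$. Since $\hat F\Delta\simeq\id$, the diagonal is bijective exactly if $\theta_jt_j$ is.

Now put $e(x)=F(g_1^{-1}x,g_2^{-1}x,x,\dots,x)$. By Lemma~\ref{lem:diagonal}, $\hat e$ is homotopic to $x\mapsto\hat F(\hat g_1^{-1}x,\hat g_2^{-1}x,x,\dots,x)$. So for any $t\colon R\to L$, the map $\theta_j\hat et$ is bijective exactly if $\theta_j\hat g_j^{-1}t=\rho t$ is. The answer is thus the same for $j=1$ and $j=2$.

But $e\in\Gamma$, so we may take $t=\hat e^{-1}\hat F_1s_1$. Then $\theta_1\hat et$ is bijective by the choice of $s_1$, while $\theta_2\hat et$ is not, by~\eqref{eq:null}. This is a contradiction.
\end{proof}

Let $\xi(F)$ be the coordinate from Lemma~\ref{lem:unique}. Let $\cS$ be the union of those levels of $\fe$ that contain a $\xi(F)$-slice over $Y$ of some $F\in\cK$. By Lemma~\ref{lem:slices}, an $i$-slice of $F$ over $Y$ lies in $\cS$ exactly if $\hat F_i$ is essential. So $\cS$ is a selector with map $\xi$. Since $\xi(gF)=\xi(F)$ for $g\in\Gamma$, Lemma~\ref{lem:selector}(c) completes the proof of Theorem~\ref{thm:main}.

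\section{Loops and pseudoloops in infinite digraphs}

In the first two subsections we work under the following assumptions.
\begin{itemize}
\item[(A1)] $\fa$ is a countable smooth digraph expanded by finitely many unary relations, one of which is a level $X$. The group $\cG\le\aut(\fa)$ is oligomorphic.
\item[(A2)] $\fa$ has a minimal finite factor $\fk$.
\item[(A3)] The underlying digraph of $\fk$ has an automorphism $\gamma$ satisfying~\eqref{eq:gamma}, where $Y$ is the level containing $X^{\fk}$.
\end{itemize}
As $\fk$ is an image of $\fa$, it is smooth, and $X^{\fk}$ is indeed a nonempty subset of a level. By Lemma~\ref{lem:levels}(a), $\pol(\fk)$ preserves $Y$. Since $\fk$ is a core, Theorem~\ref{thm:main} gives a selector $\cS$ for $(\pol(\fk),Y)$ that is a union of levels of $\fe=\fe(\fk)$. Let $\xi$ be its map.

\subsection{Lifting the selector}

Let $\beta\fa$ be the following structure on the ultrafilters on $A$. We put $\mu\to\nu$ if for all $S\in\mu$ and $T\in\nu$ there is an edge from $S$ to $T$. A unary relation $U$ holds for $\mu$ if $U\in\mu$. We identify elements of $A$ with principal ultrafilters, and write $\beta X$ for the set of ultrafilters containing $X$.

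If two maps $\sigma,\sigma'\colon I\to A$ satisfy $\sigma(i)\to\sigma'(i)$ for all $i$, then the two images of any ultrafilter on $I$ form an edge. Choosing neighbours for all vertices, we see that $\beta\fa$ is smooth. Now fix $a\in X$, and use Lemma~\ref{lem:levels}(c) to choose walks of one common pattern from $a$ to all $x\in X$. The same observation gives $a\equiv\mu$ for all $\mu\in\beta X$. So $\beta X$ lies in a single level.

There is a homomorphism $p\colon\fk\to\beta\fa$. Indeed, for each finite partition $\Pi$ of $A$, the set $\Hom(\fk,\fa/\Pi)$ is finite and, by (A2), nonempty. Compactness gives members $p_\Pi$ of these sets that are compatible with refinement. Let $p(k)$ be the ultrafilter generated by the blocks $p_\Pi(k)$. If $k\to l$, $S\in p(k)$ and $T\in p(l)$, then any $\Pi$ in which $S$ and $T$ are unions of blocks provides an edge from $S$ to $T$. Unary relations are checked in the same way.

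For a map $\varphi\colon A^n\to K$, define
\begin{align*}
\varphi^*(\mu_1,\dots,\mu_n)&=\lim_{x_1\to\mu_1}\cdots\lim_{x_n\to\mu_n}\varphi(x_1,\dots,x_n),\\
\varphi^\flat(k_1,\dots,k_n)&=\varphi^*(p(k_1),\dots,p(k_n)).
\end{align*}
Suppose that $\chi(x)\to\chi'(y)$ holds in $\fk$ whenever $x\to y$. Then $\mu\to\nu$ implies $\lim_\mu\chi\to\lim_\nu\chi'$. The analogue for unary relations also holds. Applying this to one variable at a time shows that $\varphi^*$ and $\varphi^\flat$ are homomorphisms whenever $\varphi$ is.

\begin{lemma}\label{lem:lift}
Let $\varphi\colon\fa^n\to\fk$ be a homomorphism and $\bar a\in X^n$. Then $\varphi[i,\bar a]^\flat\in\cS$ if and only if $i=\xi(\varphi^\flat)$.
\end{lemma}

\begin{proof}
The map $\bar\mu\mapsto\varphi^*[i,\bar\mu]\circ p$ is a digraph homomorphism $(\beta\fa)^n\to\fe$, so it sends $(\beta X)^n$ into one level. Its value at $\bar a$ is $\varphi[i,\bar a]^\flat$. For $\bar k\in(X^{\fk})^n$, its value at $p(\bar k)$ is $\varphi^\flat[i,\bar k]$. So one of these maps lies in $\cS$ exactly if the other does.
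\end{proof}

Although it is defined through ultrafilters, the selected coordinate depends on finitely many values only.

\begin{lemma}\label{lem:continuous}
There is a finite $A_0\subseteq A$ such that, for homomorphisms $\varphi\colon\fa^2\to\fk$, the value $\xi(\varphi^\flat)$ is determined by the restriction of $\varphi$ to $A_0^2$.
\end{lemma}

\begin{proof}
Otherwise there are sequences of homomorphisms $\varphi_j,\psi_j$ with $\xi(\varphi_j^\flat)=1$ and $\xi(\psi_j^\flat)=2$ that agree at any given pair for all large $j$. Taking limits in $j$ along a fixed nonprincipal ultrafilter, put
\[
\Phi(k,\mu)=\lim_{x\to p(k)}\ \lim_j\ \varphi_j^*(x,\mu),
\]
and define $\Psi$ from the $\psi_j$ in the same way. These are homomorphisms $\fk\times\beta\fa\to\fk$. Hence $F(k,l)=\Phi(k,p(l))$ and $F'(k,l)=\Psi(k,p(l))$ are polymorphisms of $\fk$.

The map $\mu\mapsto\Phi(\cdot,\mu)$ is a digraph homomorphism $\beta\fa\to\fe$. So the 1-slices of $F$ over $X^{\fk}$ lie in the level of $\Phi(\cdot,a)$, where $a\in X$. Likewise, those of $F'$ lie in the level of $\Psi(\cdot,a)$. These two maps are equal, and so $\xi(F)=\xi(F')$.

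On the other hand, let $k\in X^{\fk}$. The 2-slice $F(k,\cdot)$ is an iterated limit, in the finite set $K^K$, of maps $\varphi_j(x,\cdot)^\flat$ with $x\in X$. It is therefore one of them, and by Lemma~\ref{lem:lift} it is not in $\cS$. For the same reason, $F'(k,\cdot)$ is in $\cS$. Thus $\xi(F)=1$ and $\xi(F')=2$, a contradiction.
\end{proof}

For $c\in\Hom(\fa,\fk)$ and $f\in\pol(\fa)$, put
\[
\xi_c(f)=\xi\bigl((cf)^\flat\bigr).
\]
By Lemma~\ref{lem:lift}, the set $\{\chi\in A^A:(c\chi)^\flat\in\cS\}$ is a selector for $(\pol(\fa),X)$ with map $\xi_c$. By Lemma~\ref{lem:selector}(a), $\xi_c(f)$ is determined by the values of $\xi_c$ at the binary minors of $f$. Together with Lemma~\ref{lem:continuous}, this shows that
\begin{equation}\label{eq:local}
\xi_c(f)\text{ depends only on }(cf)|_{A_0^n}.
\end{equation}
In particular, $\xi_c(f)$ is continuous in $c$ and in $f$.

\subsection{Using the orbit growth}

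It remains to choose $c$ so that Lemma~\ref{lem:selector}(c) applies.

\begin{proposition}\label{prop:growth}
Assume (A1)--(A3). Then the expansion of $\fa$ by the orbits of $\cG$ pp-interprets EVERYTHING, or the orbit growth of $\cG$ is doubly exponential.
\end{proposition}

\begin{proof}
Let $\cC$ be the polymorphism clone of the expansion. It contains $\cG$, and its unary members are limits of members of $\cG$. By compactness, there is a minimal nonempty closed set $\Omega\subseteq\Hom(\fa,\fk)$ invariant under $c\mapsto cg$ for all $g\in\cG$. For $c\in\Omega$, the set $c\cG$ is dense in $\Omega$, and $ce\in\Omega$ for all unary $e\in\cC$.

For $f\in\cC$, let $Z(f)=\{\xi_c(f):c\in\Omega\}$. By density and~\eqref{eq:local},
\begin{equation}\label{eq:dense}
Z(f)=\{\xi_c(gf):g\in\cG\}\quad\text{for each }c\in\Omega.
\end{equation}
Moreover, for unary $e\in\cC$,
\begin{equation}\label{eq:Z}
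Z(f^\pi)=\pi(Z(f))\quad\text{and}\quad Z(ef)=Z(f).
\end{equation}
The first equality is Lemma~\ref{lem:selector}(a). The second holds because $e$ agrees with some $g\in\cG$ on $f(A_0^n)$, and $\Omega g=\Omega$.

If every $Z(f)$ is a singleton, then $\xi_c(ef)=\xi_c(f)$ for any $c\in\Omega$. So $\xi_c$ is a continuous projective homomorphism of $\cC$, and Theorem~\ref{thm:birkhoff} gives the first alternative.

Otherwise, passing to a minor, we find a binary $f\in\cC$ and $c_1,c_2\in\Omega$ with $\xi_{c_1}(f)=1$ and $\xi_{c_2}(f)=2$. We claim that $|Z(h)|$ is unbounded for $h\in\cC$. Let $e=f\Delta$, and take any $h\in\cC$ and $j\in Z(h)$. Applying~\eqref{eq:dense} to $c_ie\in\Omega$, we find $g_i\in\cG$ with $\xi_{c_i}(eg_ih)=j$. Put
\[
h'(\bar x,\bar y)=f\bigl(g_1h(\bar x),g_2h(\bar y)\bigr).
\]
By Lemma~\ref{lem:selector}(b), $\xi_{c_1}$ selects $x_j$ in $h'$ and $\xi_{c_2}$ selects $y_j$. Identifying $\bar x$ with $\bar y$ turns $h'$ into $e'h$, where $e'(x)=f(g_1x,g_2x)$. By~\eqref{eq:Z}, this identification maps $Z(h')$ onto $Z(h)$. It is not injective on $Z(h')$, so $|Z(h')|>|Z(h)|$, which proves the claim.

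Now let $r\ge1$ and $\emptyset\ne T\subseteq\{1,2\}^r$. Choose $h$ with $|Z(h)|\ge2^r$. Choose a map $(\pi_1,\dots,\pi_r)$ from the coordinates of $h$ to $T$ that sends $Z(h)$ onto $T$. The binary minors $u_l=h^{\pi_l}$ then satisfy
\[
T=\{(\xi_c(u_1),\dots,\xi_c(u_r)):c\in\Omega\}.
\]
Let $b_T$ be the tuple listing the values of $u_1,\dots,u_r$ on $A_0^2$ in a fixed order. By~\eqref{eq:local}, $T$ is determined by the set $\{c(b_T):c\in\Omega\}$. This set depends only on the orbit of $b_T$. Hence for every $r$ there are at least $2^{2^r}-1$ orbits of tuples of length $r|A_0|^2$. As the number of $n$-orbits does not decrease with $n$, the growth is doubly exponential.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:infinite}--\ref{thm:oneparam}}\label{sec:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Assumption (A1) holds with $X=A$, and (A2) holds by Lemma~\ref{lem:factor}. Since $\fa$ maps to a finite clique, so does $\fk$. Hence $\fk$ has no loop, and (A3) holds with $Y=K$ and $\gamma=\id$. Apply Proposition~\ref{prop:growth}.
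\end{proof}

The extremely amenable subgroup served only to secure (A2). It is not needed if, for instance, $\cG$ is oligomorphic and $\fa$ is homomorphically equivalent to a finite digraph.

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}]
Expand $\fa$ by $X=A$ and the 1-orbits. The quotient $\fk=\fa/\cG$ is a core, since each of its elements is named. By Lemma~\ref{lem:factor}, it is a minimal finite factor. It has no loop, so (A3) holds with $\gamma=\id$. The quotient map $c$ satisfies $ce=c$ for every endomorphism $e$ of the expansion. By Lemma~\ref{lem:selector}(c) and~\eqref{eq:local}, $\xi_c$ is a continuous projective homomorphism, and Theorem~\ref{thm:birkhoff} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneparam}]
Lift a closed walk of algebraic length~1 in $\fa/\cG$ to a walk from some $a$ to $g(a)$, with $g\in\cG$. Let $X=X_0$ be the level of $a$, and put $X_{t+1}=X_t^{\to}$. By Lemma~\ref{lem:levels}, these levels form a finite cycle, and each is pp-definable with the parameter $a$. Moreover, $g(X_t)=X_{t+1}$.

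Let $\fa^+$ be the expansion of $\fa$ by the $X_t$ and the 1-orbits of $\cG$. With the tame group $\cG_a$ it satisfies (A1), and by Lemma~\ref{lem:factor} it has a minimal finite factor $\fk$.

The map $g$ is an isomorphism from $\fa^+$ to the structure obtained from $\fa^+$ by renaming each $X_{t+1}$ as $X_t$. By the uniqueness of minimal finite factors, $\fk$ is also isomorphic to its renamed version. This gives an automorphism $\gamma$ of the digraph of $\fk$ which preserves the relations naming the 1-orbits and maps $X_t^{\fk}$ onto $X_{t+1}^{\fk}$. There is an edge from $X_0^{\fk}$ to $X_1^{\fk}$, so $\gamma(Y)=Y^{\to}$.

The relations naming the 1-orbits cover $K$. None of them contains both ends of an edge, because $\fk$ maps to the finite structure $\fa^+/\cG$, where each of them is a single vertex without a loop. So $x\not\to\gamma(x)$ for all $x$, and (A3) holds.

By Proposition~\ref{prop:growth}, the expansion of $\fa^+$ by the orbits of $\cG_a$ pp-interprets EVERYTHING. The $\cG_a$-orbit of a tuple $\bar b$ is pp-definable from $\{a\}$ and the $\cG$-orbit of $(a,\bar b)$. The theorem follows.
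\end{proof}

Finally, an example adapted from~\cite{BKOPP} shows that Theorem~\ref{thm:infinite} needs the bound on the orbit growth. Let $A$ be the set of continuous maps from the Cantor space to $\{0,1,2\}$, and join two maps if they differ everywhere. The constant maps form a triangle, any two vertices have a common neighbour, and evaluation at a point is a 3-colouring.

Let $\cG$ be the homeomorphism group, acting on $A$. Two $n$-tuples lie in the same orbit exactly if they have the same range in $\{0,1,2\}^n$. The automorphisms of the naturally ordered algebra of clopen sets form an oligomorphic extremely amenable subgroup~\cite{KPT}.

Split the space into two copies of itself, and let $f(x,y)$ be $x$ on the first copy and $y$ on the second. Then $f$ preserves the edges and all orbits. It satisfies $f(x,y)\approx g(f(y,x))$, where $g\in\cG$ exchanges the copies. So there is no projective homomorphism.

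\section{Conclusion}

Each half of the definition of tameness leaves a question open.

\subsubsection{Finite factors}
Does Theorem~\ref{thm:infinite} hold for every oligomorphic group of less than doubly exponential orbit growth? The proof of Proposition~\ref{prop:growth} needs only a family of selectors satisfying~\eqref{eq:local}. We do not know how to construct one without a minimal finite factor.

\subsubsection{Orbit growth}
The example on the Cantor space has pseudoloops. Let $\fa$ be a smooth, weakly connected digraph of algebraic length~1 that has no pseudoloop with respect to an arbitrary oligomorphic group. Must its expansion by the orbits pp-interpret EVERYTHING without parameters? Theorems~\ref{thm:infinite} and~\ref{thm:ramsey} give a positive answer for tame groups and for extremely amenable ones.

\end{document}
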